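# Optimal Transductive Pairwise Classification without Incoherence or Class Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of predicting which of $n$ examples share a class, given a similarity matrix and $N$ random pairwise labels among $m$ random examples. Yang and Jin (2014) bounded the error in recovering the label matrix $Z$ when the top $s$ eigenvectors of the similarity matrix are incoherent, no class is small, and $N$ is large enough to complete the $m\times m$ labeled sub-matrix. We remove all three conditions and obtain the optimal rate. Let $\varepsilon$ be the total squared distance from the class indicators to the top eigen-space, and let $p$ be an upper bound on the fraction of examples in any one class. For all $m$ and $N$, one semidefinite program returns a matrix $Z'$ with
$$\mathbb E\|Z'-Z\|_F^2=O\Big(np\,\varepsilon+\frac{n^2ps}{m}+\frac{n^2s}{N}\Big).$$
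A matching lower bound shows that each term is necessary. The same program also improves the exact and approximate recovery guarantees of Yang and Jin for incoherent eigenvectors.

## 1 Introduction

In transductive pairwise classification, a learner receives a similarity score for every pair of examples and must decide which pairs lie in the same class. The only supervision is a set of same-class/different-class labels, all located inside a small subset of the examples. Link prediction and face verification are typical uses. Most examples take part in no labeled pair, so the labels can reach them only through the similarities.

Yang and Jin [20] proposed to complete the sub-matrix of the labeled examples and then to extend it by least squares on the top $s$ eigenvectors of the similarity matrix. Write $\mu_s$ for the coherence of these eigenvectors and $p_{\min}$ for the fraction of examples in the smallest class. Their main result (Theorem 3 in [20]) states that, with high probability,
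$$\|Z'-Z\|_F^2=O\Big(\frac{n^2\varepsilon}{m}+\frac{n^2\varepsilon^2}{m^2}\Big)\quad\text{if}\quad m\ge 8\mu_ss\log(m^2s),\quad N\ge\frac{512\,m\log^2(2m)}{p_{\min}^2}.\tag{1}$$
One example of large leverage, or one tiny class, makes these conditions impossible to meet. Even when they hold, the bound is trivial once $\varepsilon\ge m$, although the similarities remain useful until $\varepsilon$ is of order $n$.

In this paper we determine the best achievable error. Our algorithm skips the completion step. It looks for a relaxed label matrix that links as few pairs as possible, agrees with the observed labels, and stays close to the eigen-space.

The results are easiest to read for $r$ classes of comparable size. The relative squared error is then
$$O\Big(\frac{\varepsilon}{n}+\frac sm+\frac{rs}{N}\Big)$$
for every similarity matrix, and no algorithm does better in the worst case. In particular, relative squared error $\alpha+O(\varepsilon/n)$ is reached with $m=O(s/\alpha)$ labeled examples and $N=O(rs/\alpha)$ pairwise labels. Neither count contains a coherence factor or a logarithm.

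## 2 Related Work

The closest line of work is matrix completion with side information, in which the observed entries are spread over the whole matrix. When the given subspace contains the column space of the target, Yi et al. [23], Xu et al. [19] and Chen [3] prove exact recovery. For a label matrix, the sharpest of these bounds asks for $\mu_ss/p_{\min}$ entries up to logarithmic factors. Chiang et al. [4] give generalization bounds for noisy features. Most recently, Yang and Ma [21] obtain an error proportional to the misspecification of the subspace. Under incoherence and a further regularity condition, their sample size for a label matrix is of order $\mu_ss\,p_{\max}^2p_{\min}^{-4}\log n$, which is $\mu_ssr^2\log n$ for balanced classes. These theorems cover general low-rank matrices, whereas ours concern label matrices. For those, our main bound differs in three ways: (i) the labels may be confined to $m$ examples; (ii) it involves neither $\mu_s$ nor $p_{\min}$; (iii) it is optimal up to an absolute constant at all sample sizes. Pasteris et al. [13] also cluster from random pairs with side information, but they count misclassified items and do not use the subspace model.

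Once the labeled sub-matrix is known, extending it is a sampled least-squares problem. Relative-error bounds for such problems are known [7, 22], and our Theorem 2 follows their pattern. With uniform sampling they require incoherence.

Several of our tools are borrowed. The feasible set of our program is the standard relaxation for correlation clustering [2, 15]. Expressing the error through positive and unlabeled pairs is familiar from positive-unlabeled learning [8, 10]. Differences of same-class feature vectors are used in metric learning [18]. Cohen et al. [5] showed that a uniform row sample controls most of an arbitrary matrix, and we use their leave-one-out argument. We combine it with a randomized barrier argument in the style of [1, 14], and particularly of [6], adapted here to random matchings drawn without replacement. The lower bound uses Assouad's method [12].

## 3 The Problem and a Semidefinite Algorithm

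We fix the sampling model and then give the algorithm.

### 3.1 Problem Definition

The examples $[n]$ are partitioned into unknown classes $\mathcal C_1,\dots,\mathcal C_r$, with sizes $n_k=np_k$ and indicator vectors $\mathbf g_k$. The label matrix is $Z=\sum_k\mathbf g_k\mathbf g_k^\top$. We write $p_{\min}=\min_kp_k$ and $p_{\max}=\max_kp_k$.

Let $U\in\mathbb R^{n\times s}$ hold the top $s\ge1$ orthonormal eigenvectors of the similarity matrix $S$, and let $u_1,\dots,u_n\in\mathbb R^s$ be its rows. Put $P=UU^\top$ and $P_\perp=I-P$. As in [20], define
$$\varepsilon=\sum_{k=1}^r\|P_\perp\mathbf g_k\|^2,\qquad \mu_s=\frac ns\max_i\|u_i\|^2.$$

The labeled examples $\hat o_1,\dots,\hat o_m$ are drawn uniformly from $[n]$ without replacement. Independently, $N\ge1$ pairs of positions $(a,b)$ are drawn independently and uniformly from $[m]\times[m]$, and $Z_{\hat o_a\hat o_b}$ is revealed for each. Let $\Omega\subseteq[n]\times[n]$ be the set of observed pairs of examples. If $N$ distinct random entries are supplied instead, the learner can simulate $N$ independent draws by first generating their pattern of repetitions. Our upper bounds therefore cover that model too.

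The task is to estimate $Z$ from $S$ and the observed labels.

### 3.2 A Semidefinite Algorithm

The algorithm takes a number $p\in[p_{\max},1]$. The choice $p=1$ is always valid. Set
$$\gamma=\frac pm+\frac1N .$$

**Weight the examples.** Let $T$ be the set of examples that have an observed label 1 with some other example. For $K\succeq0$, the quantity $\varepsilon_i(K)=[P_\perp KP_\perp]_{ii}\ge 0$ measures how far $K$ leaves the eigen-space at example $i$. Note that $\sum_i\varepsilon_i(Z)=\varepsilon$. With $c_0=6144$, define the linear penalty
$$R(K)=8np\sum_{i=1}^n\varepsilon_i(K)+c_0\gamma n^2\sum_{i\in T}\varepsilon_i(K).\tag{2}$$

**Estimate the label matrix.** Let $Z'$ be any solution of
$$\min_{K\succeq0}\ \sum_{i,j}K_{ij}+R(K)\quad\text{s.t.}\quad K_{ii}=1,\ \ K_{ij}\ge0\ \ \forall i,j,\qquad K_{ij}=Z_{ij}\ \ \forall(i,j)\in\Omega.\tag{3}$$

> **Algorithm 1**
> 1. **Input:** $S$, the observed labels, $s$ and $p$.
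> 2. Compute $U$ and the set $T$.
> 3. Solve (3) with the penalty (2).
> 4. **Output:** the solution $Z'$.

**Remarks on the Algorithm.** The matrix $Z$ is feasible, and all feasible matrices have entries in $[0,1]$. The algorithm does not use $r$, $\varepsilon$, $\mu_s$ or $p_{\min}$. The program can be solved to any additive accuracy in polynomial time, and that accuracy simply adds to the error bounds (see Lemma 1). The upper bounds below also hold for $\|Z'-Z\|_1=\sum_{i,j}|Z'_{ij}-Z_{ij}|$. Rounding the entries at $1/2$ gives at most $2\|Z'-Z\|_1$ wrong pairwise labels.

## 4 Theoretical Results

Throughout, $C$ and $c$ denote positive absolute constants. We start with two results for incoherent eigenvectors, which can be compared directly with [20]. The first concerns exact recovery.

**Theorem 1.** *Let $\delta\in(0,1)$. If $\varepsilon=0$ and $\min\{m,Np_{\min}\}\ge3584\,\mu_ss\log(3s/\delta)$, then $Z'=Z$ with probability at least $1-\delta$.*

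Unlike the requirement in (1), the number of labels does not grow with $m$ and is linear in $1/p_{\min}$. The next theorem allows $\varepsilon>0$.

**Theorem 2.** *Let $\delta\in(0,1)$, and suppose that*
$$mp_{\min}\ge4,\qquad m\ge8\mu_ss\log(s/\delta),\qquad N\ge\frac{2m}{p_{\min}}\log\frac{2m}\delta .$$
*There is an event $\mathcal E$ of probability at least $1-\sum_ke^{-mp_k/8}-3\delta$ on which $\|Z'-Z\|_F^2\le Cp\,n^2\varepsilon/m$. Moreover, $\mathbb E\big[\|Z'-Z\|_F^2\mathbf 1_{\mathcal E}\big]\le Cnp\,\varepsilon$.*

In [20] the observed entries form a subset of $[m]\times[m]$, so $N\le m^2$. The conditions in (1) then imply those of Theorem 2 with $\delta=m^{-2}$. Up to a constant, we thus recover (1) without its quadratic term and with an extra factor $p\le1$. The mean error is smaller by a further factor $n/m$.

Our main result needs none of these conditions.

**Theorem 3.** *For every partition, every similarity matrix, all $1\le m\le n$ and $N\ge1$, and every $p\in[p_{\max},1]$,*
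$$\mathbb E\|Z'-Z\|_F^2\le C\Big(np\,\varepsilon+\frac{n^2ps}{m}+\frac{n^2s}{N}\Big).$$

The last theorem shows that this rate is optimal.

**Theorem 4.** *Let $p\in(0,1]$, $8/p\le s\le n/4$, $m\le n/2$, $N\ge1$ and $\varepsilon_0\ge0$. For every estimator $\widetilde Z$ there are a similarity matrix and a partition, with $\varepsilon\le\varepsilon_0$ and all $p_k\in[p/8,p]$, such that*
$$\mathbb E\|\widetilde Z-Z\|_F^2\ge c\min\Big\{n^2p,\ np\,\varepsilon_0+\frac{n^2ps}{m}+\frac{n^2s}{N}\Big\}.$$

The zero matrix has squared error at most $n^2p$. Hence Theorems 3 and 4 determine the minimax risk over $\{p_{\max}\le p,\ \varepsilon\le\varepsilon_0\}$ up to an absolute constant. A restriction of the form $s\gtrsim1/p$ is natural, because there are at least $1/p$ classes to represent.

### Proofs

We first reduce the error to the amount by which true classes are split (Lemma 1). We then show that a random matching inside the classes detects any large splitting (Lemmas 2 and 3), and that the observed labels contain such a matching (Lemma 4). Three published facts are used.

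* **(F1)** If $X$ is binomial or hypergeometric, then $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ [9, 11].
* **(F2)** With probability at least $1-se^{-m/(8\mu_ss)}$, we have $\sum_{a=1}^mu_{\hat o_a}u_{\hat o_a}^\top\succeq\frac m{2n}I$. This is the matrix Chernoff bound for sampling without replacement [16, Theorem 2.2].
* **(F3)** For a fixed symmetric $H$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ [17, Corollary 3.3].

We also note that a single draw equals a given ordered pair of distinct examples with probability
$$\frac{m-1}{m}\cdot\frac1{n(n-1)}\le\frac1{n^2}.\tag{4}$$

Define the *splitting* of a feasible matrix $K$ as $W(K)=\sum_{i,j}Z_{ij}(1-K_{ij})$.

**Lemma 1.** *If $2W(Z')\le R(Z')+\Xi$, then $\|Z'-Z\|_F^2\le\|Z'-Z\|_1\le R(Z)+\Xi$. Moreover, $\mathbb ER(Z)\le(8+3c_0)np\,\varepsilon$.*

*Proof.* Since the entries of $Z'$ lie in $[0,1]$,
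$$\|Z'-Z\|_F^2\le\|Z'-Z\|_1=2W(Z')+\sum_{i,j}Z'_{ij}-\sum_{i,j}Z_{ij}.$$
Optimality gives $\sum Z'_{ij}+R(Z')\le\sum Z_{ij}+R(Z)$, which proves the first claim.

An example is labeled with probability $m/n$, and it belongs to at most $2np$ ordered same-class pairs. By (4), $\Pr(i\in T)\le\min\{m/n,\,2Np/n\}$. Therefore $\gamma n^2\Pr(i\in T)\le3np$, and the second claim follows from (2). ∎

**Lemma 2.** *Let $B\succ0$ be fixed and let $d$ be a random vector with finitely many values. Put*
$$Q=\mathbb E\,\frac{dd^\top}{1+d^\top B^{-1}d},\qquad B'=B+dd^\top-\tfrac13Q .$$
*Then $B'\succ0$ and $\mathbb E[(B')^{-1}]\preceq B^{-1}$.*

*Proof.* After conjugating by $B^{-1/2}$ we may take $B=I$. Let $D=dd^\top/(1+\|d\|^2)$ and $Y=(I+dd^\top)^{-1}=I-D$. The matrices $D$, $Y$ and $Q=\mathbb ED$ all lie between $0$ and $I$, so $B'\succ0$. By the Woodbury identity,
$$(B')^{-1}=Y+YQ^{1/2}\big(3I-Q^{1/2}YQ^{1/2}\big)^{-1}Q^{1/2}Y\preceq Y+\tfrac12YQY .$$
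Now $\mathbb EY=I-Q$. Also $DQD\preceq D^2\preceq D$, so $\mathbb E[YQY]=Q-2Q^2+\mathbb E[DQD]\preceq2Q$. ∎

Write $d_{ij}=u_i-u_j$, and let $q_k\ge0$ be integers with $8q_k\le n_k$. A *random matching of type $(q_k)$* is formed by drawing $8q_k$ examples uniformly without replacement from $\mathcal C_k$, independently for each $k$, and pairing consecutive draws. Let $\mathcal M$ be the resulting set of ordered pairs. For a scalar- or matrix-valued function $f$ and a matrix $M\succeq0$, put
$$A=\sum_{(i,j)\in\mathcal M}d_{ij}d_{ij}^\top,\qquad\nu[f]=\sum_k\frac{q_k}{n_k^2}\sum_{i\ne j\in\mathcal C_k}f(d_{ij}),\qquad f_M(d)=\min\{1,d^\top Md\}.$$
Finally, define
$$\Delta=\sup_{M\succeq0}\big\{\nu[f_M]-12\operatorname{tr}(AM)\big\}\ge0 .$$

**Lemma 3.** *(a) $\mathbb E\Delta\le9s$.*

*(b) Let $\Gamma=\nu[dd^\top]$ and $\beta>0$. If $d_{ij}^\top\Gamma^\dagger d_{ij}\le\beta$ for all same-class pairs, then $\Pr(\Delta>0)\le se^{-1/(14\beta)}$.*

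*Proof.* In class $k$, call the first $q_k$ pairs *initial* and the next $q_k$ pairs *active*. Reveal all initial pairs at time 0. Then reveal the active pairs one at a time, in a fixed order. Let $d_t$ be the difference vector of the pair revealed at time $t$, and let $k(t)$ be its class. Let $\mathbb E_{t-1}$ denote expectation given the pairs revealed earlier. Under this conditioning, pair $t$ is uniform over the ordered pairs of distinct, so far unused examples of $\mathcal C_{k(t)}$.

We claim that for every nonnegative, or positive semidefinite valued, function $f$,
$$\mathbb E\Big[\sum_t\mathbb E_{t-1}f(d_t)\ \Big|\ \mathcal M\Big]\succeq\tfrac14\nu[f].\tag{5}$$
Given $\mathcal M$, the order of the $4q_k$ pairs of class $k=k(t)$ is uniform, and at most $2q_k-1$ of them are revealed before time $t$. Two distinct examples $i,j\in\mathcal C_k$ lie in at most two pairs of $\mathcal M$. So both are unused before time $t$ with probability at least
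$$\frac{(2q_k+1)\,2q_k}{4q_k(4q_k-1)}\ge\frac14 .$$
In that case $f(d_{ij})$ has weight at least $n_k^{-2}$ in $\mathbb E_{t-1}f(d_t)$. Summing over $i$, $j$ and $t$ proves (5).

*(a)* Fix $\eta>0$, and let $B_0$ be $\eta I$ plus the sum of $d_{ij}d_{ij}^\top$ over the initial pairs. Define
$$Q_t=\mathbb E_{t-1}\frac{d_td_t^\top}{1+d_t^\top B_{t-1}^{-1}d_t},\qquad B_t=B_{t-1}+d_td_t^\top-\tfrac13Q_t .$$
By Lemma 2, every $B_t$ is positive definite and $\mathbb E_0B_t^{-1}\preceq B_0^{-1}$. Positivity of the last $B_t$ gives $\sum_tQ_t\preceq3(A+\eta I)$.

Let $\psi(\ell)=\ell/(1+\ell)$. For $a,\ell\ge0$ we have $\min\{1,a\}\le a/(1+\ell)+\psi(\ell)$, because the right side is a convex combination of $a$ and $1$. Hence, for all $M\succeq0$,
$$\sum_t\mathbb E_{t-1}f_M(d_t)\le3\operatorname{tr}\big((A+\eta I)M\big)+\Lambda,\qquad\Lambda=\sum_t\mathbb E_{t-1}\psi\big(d_t^\top B_{t-1}^{-1}d_t\big).\tag{6}$$

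We next bound $\mathbb E\Lambda$. For $q_k\ge1$, let $\pi_k$ be the law of $d_{ij}$ for a uniform pair of distinct examples of $\mathcal C_k$ outside the initial pairs. This law is determined at time 0. Before each active pair of class $k$, at least $n_k-4q_k+2$ of its examples are unused. So the conditional law of $d_t$ is at most $\big(\frac{n_k-2q_k}{n_k-4q_k}\big)^2\le\frac94$ times $\pi_k$, where $k=k(t)$. Since $\psi$ is concave and increasing, Jensen's inequality for $\mathbb E_0$ gives
$$\mathbb E\Lambda\le\frac94\sum_t\mathbb E\,\mathbb E_{d\sim\pi_{k(t)}}\psi\big(d^\top B_{t-1}^{-1}d\big)\le\frac94\sum_{k:\,q_k\ge1}q_k\,\mathbb E\,\mathbb E_{d\sim\pi_k}\psi\big(d^\top B_0^{-1}d\big).$$

Let $b$ be the difference vector of one initial pair of class $k$. Put $B^-=B_0-bb^\top$ and draw $d\sim\pi_k$. By exchangeability, $(B^-,d)$ and $(B^-,b)$ have the same law. Therefore
$$\mathbb E\,\psi\big(d^\top B_0^{-1}d\big)\le\mathbb E\,\psi\big(d^\top(B^-)^{-1}d\big)=\mathbb E\,\psi\big(b^\top(B^-)^{-1}b\big)=\mathbb E\,b^\top B_0^{-1}b,$$
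where the last step is the Sherman–Morrison formula. Class $k$ has $q_k$ initial pairs, and the sum of $b^\top B_0^{-1}b$ over all initial pairs is $\operatorname{tr}\big(B_0^{-1}(B_0-\eta I)\big)\le s$. Thus $\mathbb E\Lambda\le9s/4$.

Taking expectations in (6) given $\mathcal M$ and using (5), we obtain
$$\sup_{M\succeq0}\big\{\nu[f_M]-12\operatorname{tr}\big((A+\eta I)M\big)\big\}\le4\,\mathbb E[\Lambda\mid\mathcal M].$$
The left side is nonnegative, has mean at most $9s$, and increases to $\Delta$ as $\eta\downarrow0$. Monotone convergence proves (a).

*(b)* Since $\nu[f_M]\le\operatorname{tr}(\Gamma M)$, we have $\Delta=0$ whenever $\Gamma\preceq12A$. All difference vectors of $\mathcal M$ lie in the range of $\Gamma$. Restricting to this range and conjugating by $\Gamma^{-1/2}$, we may assume that $\Gamma=I$, in dimension at most $s$, and that $\|d_t\|^2\le\beta$.

Put $X_t=d_td_t^\top/\beta$ and $\theta=1-1/e$. Since $0\preceq X_t\preceq I$, we have $e^{-X_t}\preceq I-\theta X_t$, and so $\log\mathbb E_{t-1}e^{-X_t}\preceq-\theta\,\mathbb E_{t-1}X_t$. The function $\operatorname{tr}\exp$ is monotone and convex. Applying (F3) conditionally at each step gives
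$$\mathbb E\operatorname{tr}\exp\Big(\sum_t(\theta\,\mathbb E_{t-1}X_t-X_t)\Big)\le s .$$
Now apply Jensen's inequality given $\mathcal M$, together with (5) and $\sum_tX_t\preceq A/\beta$. This yields
$$\mathbb E\operatorname{tr}\exp\big((\tfrac\theta4I-A)/\beta\big)\le s .$$
As $\theta/4-1/12>1/14$, Markov's inequality gives $\Pr(\lambda_{\min}(A)<1/12)\le se^{-1/(14\beta)}$. ∎

We now find a random matching among the observed labels. It is used only in the analysis. Put
$$x_k=\min\{mp_k,\,Np_k^2\},\qquad\text{so that}\qquad p_k^2\le\gamma x_k.\tag{7}$$
Scan the $N$ position pairs in order. Keep a pair if its two positions are distinct, carry the same class, and occur in no previously kept pair. Call class $k$ *good* if $x_k\ge64$ and at least $4\lfloor x_k/64\rfloor$ of its pairs are kept. Otherwise call it *bad*. Set $q_k=\lfloor x_k/64\rfloor\ge x_k/128$ for good classes and $q_k=0$ for bad ones. Let $\mathcal M$ consist of the pairs of examples at the first $4q_k$ kept position pairs of each class.

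Condition on the position pairs and on the classes of $\hat o_1,\dots,\hat o_m$. This fixes the kept positions and the numbers $q_k$. The examples at the positions of class $k$ are still a uniform sample without replacement from $\mathcal C_k$, independently over $k$. So $\mathcal M$ is conditionally a random matching of type $(q_k)$, and Lemma 3 applies to it.

**Lemma 4.** *(a) If $x_k\ge64$, then class $k$ is bad with probability at most $2e^{-x_k/64}$.*

*(b) Every feasible $K$ satisfies*
$$2W(K)\le R(K)+256\gamma n^2\Delta+2\sum_{k\ \mathrm{bad}}n_k^2 .$$

*Proof.* *(a)* Let $m_k$ be the number of labeled examples in class $k$. By (F1), $m_k\ge mp_k/2$ except with probability $e^{-x_k/8}$. Fix labeled examples for which this holds. While fewer than $4\lfloor x_k/64\rfloor$ pairs of the class have been kept, at least $3mp_k/8+2$ of its positions are free. So the next draw is kept for this class with probability at least $p_k^2/8$. The class is therefore bad with probability at most $\Pr\big(\mathrm{Bin}(N,p_k^2/8)\le x_k/16\big)$, which is at most $e^{-x_k/64}$ by (F1).

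*(b)* Write $K=VV^\top$, where $V$ has unit rows $v_i$. Let $y_i$ and $\rho_i$ be the rows of $PV$ and $P_\perp V$, and put $M=U^\top KU$. Then
$$v_i=y_i+\rho_i,\qquad\|y_i-y_j\|^2=d_{ij}^\top Md_{ij},\qquad\|\rho_i\|^2=\varepsilon_i(K).$$
We have $1-K_{ij}=\frac12\|v_i-v_j\|^2\le\|y_i-y_j\|^2+\|\rho_i-\rho_j\|^2$, and also $1-K_{ij}\le1$. Hence
$$1-K_{ij}\le f_M(d_{ij})+2\varepsilon_i(K)+2\varepsilon_j(K).$$
For a good class, (7) gives $q_k/n_k^2\ge1/(128\gamma n^2)$. Summing over same-class pairs,
$$W(K)\le128\gamma n^2\,\nu[f_M]+\sum_{k\ \mathrm{bad}}n_k^2+4np\sum_i\varepsilon_i(K).$$

For $(i,j)\in\mathcal M$, the constraint $K_{ij}=1$ forces $v_i=v_j$. Thus $d_{ij}^\top Md_{ij}=\|\rho_i-\rho_j\|^2\le2\varepsilon_i(K)+2\varepsilon_j(K)$. The pairs of $\mathcal M$ are disjoint and their members lie in $T$, so
$$\nu[f_M]\le12\operatorname{tr}(AM)+\Delta\le24\sum_{i\in T}\varepsilon_i(K)+\Delta .$$
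Since $2\cdot128\cdot24=c_0$, the claim follows. ∎

**Proof of Theorem 1.** Let $L=\min\{m,Np_{\min}\}$, so that $x_k\ge p_kL$. Because $\varepsilon=0$, we have $r\le s$ and $P\succeq\mathbf g_k\mathbf g_k^\top/n_k$. Comparing diagonal entries gives $p_k\ge1/(\mu_ss)$. Hence $x_k\ge3584\log(3s/\delta)$, and by Lemma 4(a) all classes are good except with probability $2\delta/3$.

Suppose they are all good. Let $\bar u_k$ be the mean of $u_i$ over $\mathcal C_k$, and set
$$\Pi=\sum_k\sum_{i\in\mathcal C_k}(u_i-\bar u_k)(u_i-\bar u_k)^\top=I-\sum_k\frac{U^\top\mathbf g_k\mathbf g_k^\top U}{n_k}.$$
The vectors $U^\top\mathbf g_k/\sqrt{n_k}$ are orthonormal, so $\Pi$ is an orthogonal projection. Its range is the span of the same-class differences $d_{ij}$, which is also the range of $\Gamma$. Moreover,
$$\Gamma=\sum_k\frac{2q_k}{n_k}\sum_{i\in\mathcal C_k}(u_i-\bar u_k)(u_i-\bar u_k)^\top\succeq\frac L{64n}\Pi .$$
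Since $\|d_{ij}\|^2\le4\mu_ss/n$, Lemma 3(b) applies with $\beta=256\mu_ss/L$. It gives $\Delta=0$ except with probability $\delta/3$. Lemmas 4(b) and 1 then give $\|Z'-Z\|_1\le R(Z)=0$. ∎

**Proof of Theorem 2.** Let $\mathcal E$ be the intersection of the following events:

1. $m_k\ge mp_k/2\ge2$ for all $k$;
2. within each class, the observed pairs connect all labeled examples;
3. every two classes are joined by an observed pair;
4. the conclusion of (F2) holds.

Event 1 fails with probability at most $\sum_ke^{-mp_k/8}$, and event 4 with probability at most $\delta$.

Assume event 1, and fix $j\le m_k/2$ positions of class $k$. A single draw joins them to the rest of the class with probability $2j(m_k-j)/m^2\ge jp_{\min}/(2m)$. So no draw does with probability at most $(\delta/2m)^j$. Event 2 therefore fails with probability at most
$$\sum_k\sum_{j\ge1}\Big(\frac{m_k\delta}{2m}\Big)^j\le\sum_k\frac{m_k\delta}m=\delta .$$
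A single draw joins two given classes $k$ and $l$ with probability $2m_km_l/m^2\ge2p_{\min}/m$. So event 3 fails with probability at most $m^2(\delta/2m)^4\le\delta$.

On $\mathcal E$, the set $T$ consists of all labeled examples. Write $Z'=VV^\top$, with rows $v_i$. By events 2 and 3, there are orthonormal vectors $z_1,\dots,z_r$ such that $v_i=z_k$ for all $i\in T\cap\mathcal C_k$. Let $V_0$ have row $z_k$ at every $i\in\mathcal C_k$, and put $Y=V-V_0$. Then $V_0V_0^\top=Z$, and the rows of $Y$ indexed by $T$ vanish. With $\bar v_k$ the mean of $v_i$ over $\mathcal C_k$,
$$W(Z')=\sum_kn_k\sum_{i\in\mathcal C_k}\|v_i-\bar v_k\|^2\le np\,\|Y\|_F^2 .$$
By event 4,
$$\|PY\|_F^2\le\frac{2n}m\sum_{i\in T}\|(PY)_i\|^2=\frac{2n}m\sum_{i\in T}\|(P_\perp Y)_i\|^2 .$$
Also $\|(P_\perp Y)_i\|^2\le2\varepsilon_i(Z')+2\varepsilon_i(Z)$ for every $i$. Since $\|Y\|_F^2=\|PY\|_F^2+\|P_\perp Y\|_F^2$, these bounds give $2W(Z')\le R(Z')+R(Z)$.

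By Lemma 1, $\|Z'-Z\|_F^2\le2R(Z)$ on $\mathcal E$. The hypothesis on $N$ gives $\gamma\le2p/m$, so $R(Z)\le(8+2c_0)p\,n^2\varepsilon/m$. The bound on the mean follows from the bound on $\mathbb ER(Z)$ in Lemma 1. ∎

**Proof of Theorem 3.** By Lemmas 1, 3(a) and 4(b),
$$\mathbb E\|Z'-Z\|_1\le(8+3c_0)np\,\varepsilon+2304\,\gamma n^2s+2\sum_kn_k^2\Pr(k\text{ is bad}).$$
For every class, $n_k^2\Pr(k\text{ is bad})\le64\gamma n^2$. If $x_k<64$, this is immediate from (7). Otherwise it follows from (7), Lemma 4(a) and the inequality $2xe^{-x/64}\le64$.

Order the classes so that $n_1\ge n_2\ge\cdots$, and use this bound for $k\le s$. The nonzero eigenvalues of $Z$ are the $n_k$, and $P$ is a projection of rank $s$. Therefore
$$\varepsilon=n-\operatorname{tr}(PZ)\ge\sum_{k>s}n_k ,$$
and the remaining classes satisfy $\sum_{k>s}n_k^2\le np\,\varepsilon$. Altogether,
$$\mathbb E\|Z'-Z\|_F^2\le\mathbb E\|Z'-Z\|_1\le(10+3c_0)\,np\,\varepsilon+2432\,n^2s\Big(\frac pm+\frac1N\Big).\qquad∎$$

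**Proof of Theorem 4.** Let $r=\lceil3/p\rceil\le4/p$, so that $2r\le s$ and $8r\le n$. Let $w=\min\{m,4pN\}\le n/2$. Consider integers $b\ge r$ and $\ell\ge1$ with
$$b\ell\le n/4,\qquad\ell\le n/(2w).$$
Take disjoint *blocks* $F_1,\dots,F_b$ of size $\ell$, and split the other examples as evenly as possible into *cores* $H_1,\dots,H_r$. Class and core indices are read modulo $r$. Core $H_k$ belongs to class $k$. Block $F_j$ joins class $j$ or class $j+1$ according to an independent fair bit $\sigma_j$.

Each core has between $n/(2r)$ and $n/r+1$ examples. Each class receives at most $2\lceil b/r\rceil\ell\le n/r$ examples from blocks. So all $p_k$ lie in $[1/(2r),3/r]\subseteq[p/8,p]$. We take $S=UU^\top$, where $U$ is specified below and does not depend on the bits.

Let $\mathcal U_j$ be the event that no observed pair joins $F_j$ to an example outside $F_j$ in class $j$ or $j+1$. This event is determined by the sampled pairs and the bits other than $\sigma_j$. If it fails, then some example of $F_j$ is labeled, and one of at most $4\ell np$ ordered pairs is drawn. By (4),
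$$\Pr(\mathcal U_j^c)\le\min\Big\{\frac{m\ell}n,\frac{4pN\ell}n\Big\}=\frac{w\ell}n\le\frac12 .$$
On $\mathcal U_j$, the data are the same for both values of $\sigma_j$. The entries of $Z$ in $F_j\times H_j$ equal 1 for one value and 0 for the other. So any estimator has mean squared error at least $\frac12\cdot\frac14$ on each such entry. These sets of entries are disjoint for different $j$. Averaging over the bits,
$$\mathbb E\|\widetilde Z-Z\|_F^2\ge\frac18\,b\ell\,\frac n{2r}\ge\frac{np\,b\ell}{64}.\tag{8}$$
Some fixed choice of the bits attains this bound. We apply it twice.

First, let $b=s-r\ge s/2$ and $\ell=\lfloor\min\{n/(2w),\,n/(4b)\}\rfloor\ge1$. Let the columns of $U$ be the normalized indicators of the cores and blocks, so that $\varepsilon=0$. Here $b\ell\ge\frac n8\min\{s/w,1\}$ and $1/w\ge\gamma/(8p)$. So (8) is at least $c\min\{n^2s\gamma,\,n^2p\}$. If $\varepsilon_0<s$, then $np\,\varepsilon_0\le n^2s\gamma$ and the proof is complete.

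Second, if $\varepsilon_0\ge s$, let $\ell=1$ and $b=\lfloor\min\{\varepsilon_0,n/4\}\rfloor\ge s$. Let $U$ be any orthonormal $n\times s$ matrix whose range contains the core indicators. Then $\varepsilon\le\sum_k\|\mathbf g_k-\mathbf 1_{H_k}\|^2=b\le\varepsilon_0$, and (8) is at least $c\min\{np\,\varepsilon_0,\,n^2p\}$. The larger of the two bounds proves the theorem. ∎

## 5 Conclusions

We have determined the minimax error of transductive pairwise classification from a similarity eigen-space. A semidefinite program attains it without incoherence, class balance, or enough labels to complete the labeled sub-matrix. The three terms of the rate account for the quality of the similarities, the number of labeled examples and the number of pairwise labels.

The results are theoretical, and we have not optimized the constants or run experiments. The main bound holds in expectation, and its optimal dependence on the largest class requires knowing $p_{\max}$ up to a constant factor. Adapting to $p_{\max}$, and replacing the $n\times n$ program by a faster method, remain open.
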